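\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\supess}{ess\,sup}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bG}{\mathbf{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\allowdisplaybreaks

\begin{document}

\title[The least favourable noise for the Hurst parameter]{The least favourable Gaussian noise for estimating the Hurst parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A fractional Brownian motion with unknown Hurst index $H$ and unknown scale is sampled at $n$ equidistant times of $[0,1]$. It is observed in an independent Gaussian noise whose covariance matrix is known but otherwise arbitrary. We find the exact local asymptotic minimax risk under the worst noise of a given average variance. When this variance is fixed, the white noise rate $n^{-1/(4H+2)}$ becomes $n^{-(1/2-2H)}$ for $H<1/4$ and $(\log n)^{-5/2}$ for $H=1/4$, with explicit constants. For $H>1/4$, a known equivalence theorem rules out consistency. One estimator attains the bound for all these noises, and a stationary noise shows that the bound cannot be improved. We also obtain the exact risk, for every $H\in(0,1)$, under a Schatten $p$-norm constraint on the covariance with $p>1$. The white noise rate survives only for $p=\infty$.
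\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

\subsection{Setting}

Let $W^H$ be a standard fractional Brownian motion with Hurst index $H\in(0,1)$ and let $\sigma>0$. We wish to estimate $(H,\sigma)$ from
\begin{equation}\label{eq:model}
X_i=\sigma W^H_{i/n}+\varepsilon_i,\qquad 0\le i<n,
\end{equation}
where $\varepsilon$ is a centred Gaussian vector, independent of $W^H$, with known covariance matrix $\bG$.

For a white noise of fixed variance, the optimal rate for $H$ is $n^{-1/(4H+2)}$. This is due to Gloter and Hoffmann \cite{GH07} for $H>1/2$ and to Szymanski \cite{Szy22} for all $H$. When the intensity $\tau_n$ of the noise is small, \cite{Szy22} also allows coloured noise. The increments of the noise may then have any known spectral density $\tau_n^2l(\lambda)$ with $l(\lambda)\le c\lambda^2$. For a stationary noise, this means that its own spectral density is $O(\tau_n^2)$.

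We ask how far this condition can be relaxed. In particular, what can be guaranteed if only the variance of the noise is bounded? For $1\le p\le\infty$ we consider the class
\[
\cG^n_p=\big\{\bG\succeq0:\ (n^{-1}\Tr \bG^p)^{1/p}\le\tau_n^2\big\}.
\]
For $p=\infty$ the constraint bounds the largest eigenvalue, which is the matrix form of the condition of \cite{Szy22}. The class $\cG_1^n$ consists of all Gaussian noises with average variance at most $\tau_n^2$. No stationarity or mixing is required.

\subsection{Main results and organization of the paper}

In Section \ref{sec:main} we define a number $\cI_{n,1}$ by minimising Whittle's efficient information for $H$ over all admissible noise spectra. We prove that $1/\cI_{n,1}$ is exactly the worst-case asymptotic variance. Theorem \ref{thm:upper} gives an estimator that achieves it uniformly over $\cG_p^n$. Theorem \ref{thm:lower} gives a stationary noise under which no estimator does better. The same holds for $\log\sigma$. Both theorems allow any sequence $0<\tau_n\le1$, with one restriction: if $p=1$ and $H>1/4$, we need $\tau_n=O((\log n)^{-7H})$.

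Section \ref{sec:rates} evaluates the bound. For $p=1$ and a fixed variance $\tau^2$,
\[
\cI_{n,1}\sim\frac{\sigma^4}{\tau^4}\times
\begin{cases}
A_H\,n^{1-4H}&\text{if }H<1/4,\\[3pt]
\dfrac{27}{2000\,\pi^2}\,(\log n)^5&\text{if }H=1/4,
\end{cases}
\]
where $A_H>0$ is given in \eqref{eq:AH}. If $H>1/4$, then $\cI_{n,1}$ stays bounded. Thus no known Gaussian noise of bounded variance can hide a Hurst index $H\le1/4$. For general $p$ the rate changes form at $H=(2-p)/(4p)$. Whenever $p<\infty$ and $\tau_nn^H\to\infty$, it is strictly slower than the white noise rate.

The threshold comes from H\"older's inequality. Suppose that the signal and the noise are diagonal in one basis, with variances $s_j\asymp j^{-1-2H}$ and $g_j$. Then
\[
\sum_j\frac{s_j^2}{(s_j+g_j)^2}\ \ge\ \frac{\big(\sum_js_j^{2/3}\big)^3}{\big(\sum_j(s_j+g_j)\big)^2},
\]
and the numerator diverges exactly when $H\le1/4$. Most of the work consists in showing that no other covariance structure is worse, even by a constant factor, and in attaining the bound when the information grows only like a power of $\log n$.

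Section \ref{sec:prelim} contains the tools. The results are proved in Sections \ref{sec:proofupper} to \ref{sec:proofrates}.

\subsection{Relation to other works}

Efficiency in model \eqref{eq:model} has been studied for particular noises. Local asymptotic normality was proved by Brouste and Fukasawa \cite{BF18} without noise and by Szymanski \cite{Szy22} for small noise. Szymanski and Takabatake \cite{ST23} obtained the efficient variance when the noise is a finite difference of white noise. Continuous observations are treated in \cite{CK22}, and a Brownian perturbation in \cite{CS26}. We know of no earlier worst-case bound for $H$ over a class of covariances such as $\cG_p^n$.

Two earlier results are closest to ours. Sabel and Schmidt-Hieber \cite{SSH14} estimate a scale parameter efficiently when the covariances of the signal and of the noise are otherwise known, which here means that $H$ is known. They evaluate the information when the noise is a white noise or a finite difference of it. They find two regimes, and the order $n^{1-4H}$ corresponds to their second one. Van Zanten \cite{vZ07}, extending Cheridito \cite{Che01}, shows that an independent fractional Brownian motion of index less than $H-1/4$ hides $W^H$. The impossibility of estimating $H>1/4$ in a noise of fixed variance follows from his theorem and is not new. Our results show that no Gaussian noise can lower this threshold.

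The minimisation of Fisher information over a class of noises goes back to Huber \cite{Hub64}. Worst-case noise under power or covariance constraints is also a classical theme of information theory, see \cite{DC01}. Our estimator combines standard ideas: maximum likelihood on a grid, analysed through Hellinger affinities, then Le Cam's one-step correction in the quadratic form used by Rao \cite{Rao71}. Approximate diagonalisation by a cosine transform is also used in \cite{SSH14}.

\section{The worst-case efficiency bound}\label{sec:main}

\subsection{Presentation of the model}

The parameter is $\theta=(\theta_1,\theta_2)=(H,\log\sigma)$. It ranges over a compact rectangle $\Theta\subset(0,1)\times\R$ whose first side is $[H_-,H_+]$. We fix an interior point $\theta_0=(H_0,\log\sigma_0)$, an exponent $p\in[1,\infty]$ and a sequence $0<\tau_n\le1$. We write $\PP_{\theta,\bG}$ for the law of \eqref{eq:model}, $\partial_u$ for the derivative in $\theta$ along $u\in\R^2$, and $\mathcal N$ for a standard Gaussian variable.

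The generalised spectral density of the sampled signal is
\[
S_\theta(\lambda)=\sigma^2n^{-2H}F_H(\lambda),\qquad
F_H(\lambda)=c_H\sum_{l\in\mathbb Z}|\lambda+2\pi l|^{-1-2H},
\]
with $c_H=\Gamma(2H+1)\sin(\pi H)$. The least Whittle information in the direction $u$ is
\begin{equation}\label{eq:J}
\cJ_n(u)=\inf\bigg\{\frac n{2\pi}\int_0^\pi\Big(\frac{\partial_uS_{\theta_0}}{S_{\theta_0}+\mathsf g}\Big)^2d\lambda:\ \mathsf g\ge0,\ \Big(\frac1\pi\int_0^\pi\mathsf g^p\Big)^{1/p}\le\tau_n^2\bigg\}.
\end{equation}
For $m\in\{1,2\}$ we put
\[
\cI_{n,m}=\inf\{\cJ_n(u):u_m=1\},\qquad U_n=\{\theta\in\Theta:\cJ_n(\theta-\theta_0)\le\log n\}.
\]
The risk will be maximised over the shrinking neighbourhood $U_n$ of $\theta_0$.

\begin{assumption}\label{ass}
At least one of the following holds: $p>1$; $H_0\le1/4$; $\tau_n=O((\log n)^{-7H_0})$.
\end{assumption}

As in \cite{Szy22}, the law of the noise is known. Some such knowledge is necessary, because for $p=1$ the noise may itself be a fractional Brownian motion.

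\subsection{Construction of the estimator}\label{sec:estimator}

We use the cosine coefficients
\[
Z_j=\frac{\sqrt2}n\sum_{i=0}^{n-1}X_i\cos\frac{\pi j(i+1/2)}n,\qquad1\le j<n.
\]
The vector $Z$ has covariance $\Sigma_\theta+G$, where $\Sigma_\theta$ comes from the signal and the known matrix $G$ comes from the noise. The pilot estimator $\widetilde\theta_n$ maximises the likelihood of $Z$ over the grid $\Theta\cap n^{-1}\mathbb Z^2$.

The correction step uses a reference noise spectrum. Put
\[
b=\tau_n^2n^{1/p-1},\qquad\frac1\kappa=\frac12+\frac1p,\qquad\beta=2H+1,\qquad N_H=n\wedge b^{-1/(\beta-1/p)}.
\]
Let $\mu_H$ be the probability density on $(0,n]$ proportional to $(N_H+x)^{-\kappa\beta}$, and let $g_H=b\,\mu_H^{1/p}$. For a function $f$, let $D(f)$ be the diagonal matrix with entries $f(1),\dots,f(n-1)$. With $\eta_n=1/\log\log n$, define
\[
\Omega_\theta=\Sigma_\theta+G+\eta_nD(g_H).
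\]
The last term keeps the estimator from relying too heavily on directions where the actual noise is small.

For symmetric matrices $A,B$ and $\Omega\succ0$, write $\langle A,B\rangle_\Omega=\Tr(\Omega^{-1}A\Omega^{-1}B)$, and let $\|\cdot\|_\Omega$ be the associated norm. The estimator is
\begin{equation}\label{eq:estimator}
\widehat\theta_n=\widetilde\theta_n+\argmin_{u\in\R^2}\big\|ZZ^\top-G-\Sigma_{\widetilde\theta_n}-\partial_u\Sigma_{\widetilde\theta_n}\big\|_{\Omega_{\widetilde\theta_n}},
\end{equation}
where we take the shortest minimiser if there are several. It depends on $\bG$, $p$, $\tau_n$ and $\Theta$, but not on $\theta_0$.

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass}, for $m\in\{1,2\}$ and every $t>0$,
\[
\limsup_{n\to\infty}\ \sup_{\bG\in\cG_p^n}\ \sup_{\theta\in U_n}\PP_{\theta,\bG}\Big(\sqrt{\cI_{n,m}}\,|\widehat\theta_{n,m}-\theta_m|>t\Big)\le\PP(|\mathcal N|>t).
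\]
\end{theorem}

\subsection{Optimality}

\begin{theorem}\label{thm:lower}
Let Assumption \ref{ass} hold and let $m\in\{1,2\}$. There are stationary Gaussian noises, with spectral densities and with covariance matrices $\bG_n\in\cG_p^n$, such that every sequence of estimators $T_n$ satisfies, for every $t>0$,
\[
\liminf_{n\to\infty}\ \sup_{\theta\in U_n}\PP_{\theta,\bG_n}\Big(\sqrt{\cI_{n,m}}\,|T_n-\theta_m|>t\Big)\ge\PP(|\mathcal N|>t).
\]
\end{theorem}

The estimators $T_n$ may use $\bG_n$ and $\theta_0$. The noise in Theorem \ref{thm:lower} depends on $n$, $m$ and $\theta_0$. For $p=1$, a fixed variance and $H_0<1/4$, a single stationary sequence already gives the right order, see Remark \ref{rem:fixed}.

\section{Explicit rates and constants}\label{sec:rates}

Let $\rho_n=1\vee\tau_nn^{H_0}$. Let $H_p^*=\frac1{2p}-\frac14$, which is positive only if $p<2$.

\begin{theorem}\label{thm:orders}
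As $n\to\infty$,
\[
\cI_{n,1}\asymp
\begin{cases}
n\,\rho_n^{-2/(2H_0+1-1/p)}&\text{if }H_0>H_p^*,\\
n\,\rho_n^{-4}\,(\log2\rho_n)^{3+2/p}&\text{if }H_0=H_p^*,\\
n\,\rho_n^{-4}&\text{if }H_0<H_p^*.
\end{cases}
\]
Moreover $\cI_{n,2}\asymp\cI_{n,1}/\log^2(2+\cI_{n,1})$ in the first case, and $\cI_{n,2}\asymp\cI_{n,1}/\log^2n$ in the other two.
\end{theorem}

Suppose that $\rho_n\to\infty$. For $p=\infty$ we find the rate $(n/\tau_n^2)^{-1/(4H_0+2)}$ of \cite{Szy22}, and every finite $p$ gives a slower one. For $p=1$ and $H_0>1/4$, the rate under Assumption \ref{ass} is $\tau_n^{1/(2H_0)}$, whatever the number of observations.

\begin{theorem}\label{thm:constants}
Let $p=1$.
\begin{enumerate}[label=(\roman*)]
\item If $H_0<1/4$ and $\tau_nn^{H_0}\to\infty$, then $\cI_{n,1}\sim A_{H_0}\sigma_0^4\tau_n^{-4}n^{1-4H_0}$, where
\begin{equation}\label{eq:AH}
A_H=\frac12\min_{a\in\R}\Big(\frac1\pi\int_0^\pi|\partial_HF_H-aF_H|^{2/3}d\lambda\Big)^3.
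\end{equation}
\item If $H_0=1/4$ and $n\tau_n^4\to\infty$, then
\[
\cI_{n,1}\sim\frac{27}{2000\,\pi^2}\,\frac{\sigma_0^4}{\tau_n^4}\,\log^5(n\tau_n^4).
\]
\item If $\tau_nn^{H_0}\to0$, then
\[
\cI_{n,1}\sim\frac n{2\pi}\min_{a\in\R}\int_0^\pi(\partial_H\log F_{H_0}-a)^2d\lambda.
\]
\end{enumerate}
\end{theorem}

The quantity in (iii) is the noiseless information. So the variance obtained for fractional Brownian motion in \cite[Theorem 1]{Szy22} can be attained under every known Gaussian noise of average variance $o(n^{-2H_0})$.

Van Zanten \cite{vZ07} proved the following. If $W^K$ and $W^H$ are independent and $H-K>1/4$, then $\tau W^K+\sigma W^H$ and $\tau W^K$ have equivalent laws on $C[0,1]$. For $H_0>1/4$ and small $K$, the noise $\varepsilon_i=\tau W^K_{i/n}$ therefore excludes consistent estimation near $\theta_0$. Hence some decay of $\tau_n$ is needed in the last case of Assumption \ref{ass}. Our proofs give a converse to this example.

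\begin{corollary}\label{cor:singular}
Let $Y$ be a centred Gaussian process on $[0,1]$ with bounded variance, independent of $W^H$ and $W^{H'}$. If $H\le1/4$ and $(H',\sigma')\ne(H,\sigma)$, then the laws of $\sigma W^H+Y$ and $\sigma'W^{H'}+Y$ are mutually singular.
\end{corollary}

\section{Preliminary results}\label{sec:prelim}

Throughout the proofs $n$ is large. The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, may depend on $\Theta$, $p$, $\theta_0$ and the constant in Assumption \ref{ass}. They never depend on $n$, on $\bG$, or on a running parameter $H$ or $\theta$. We write $\|\cdot\|_q$ for the $L^q(0,n)$ (quasi-)norm and $\|\cdot\|_F$ for the Frobenius norm.

\subsection{A matrix inequality}

We have $\|A\|_\Omega=\|\Omega^{-1/2}A\Omega^{-1/2}\|_F$. If $\Omega\succeq c\,\Omega'$, then $\|A\|_\Omega\le c^{-1}\|A\|_{\Omega'}$. We use this without comment.

The next lemma is the reason why correlations between the coefficients of the noise cannot reduce the information. It can be deduced from Ando's convexity theorem for tensor products \cite{And79}. We give a direct proof.

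\begin{lemma}\label{lem:pinch}
If $\Omega\succ0$ and $\Lambda$ is diagonal, then $\|\Lambda\|_\Omega^2\ge\sum_j\Lambda_{jj}^2/\Omega_{jj}^2$.
\end{lemma}

\begin{proof}
Both sides are unchanged by a diagonal congruence of $\Lambda$ and $\Omega$, so we may assume that all $\Omega_{jj}=1$. Let $(\Lambda'_{kl})$ be the matrix of $\Lambda$ in an orthonormal eigenbasis of $\Omega$, with eigenvalues $\omega_k$. The arithmetic-geometric mean inequality gives $(\omega_k\omega_l)^{-1}\ge3-\omega_k-\omega_l$. Hence
\[
\|\Lambda\|_\Omega^2=\sum_{k,l}\frac{(\Lambda'_{kl})^2}{\omega_k\omega_l}\ge3\Tr\Lambda^2-2\Tr(\Omega\Lambda^2)=\Tr\Lambda^2.\qedhere
\]
\end{proof}

\subsection{Toeplitz matrices in the cosine basis}

We rescale frequencies by $x=n\lambda/\pi\in(0,n]$. Define
\[
\varphi_j(x)=\frac{\sqrt2}n\sum_{i=0}^{n-1}\cos\frac{\pi j(i+1/2)}n\,e^{\mathrm i\pi x(i+1/2)/n},\qquad
T(f)_{jk}=\operatorname{Re}\int_0^nf\varphi_j\overline{\varphi_k}\,dx,
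\]
and $K(f)=T(f)-D(f)$. Orthogonality of the cosine basis gives $T(1)=I$ and $\operatorname{Re}\varphi_k(j)=\delta_{jk}/\sqrt2$. Summing two geometric series, we find for $0<x<n$
\[
|\varphi_j(x)|=\sqrt2\,\bigg|\frac{\sin(\pi(x-j)/2)}{n\sin(\pi(x-j)/2n)}\bigg|\,\frac{\tan(\pi x/2n)}{\tan(\pi x/2n)+\tan(\pi j/2n)}.
\]
Since the tangent is convex, it follows that
\begin{equation}\label{eq:phi}
|\varphi_j(x)|\lesssim\frac{1\wedge(x/j)}{1+|x-j|},\qquad0<x\le n.
\end{equation}

Each $Z_j$ is a contrast, that is, its coefficients sum to zero. The spectral representation of $W^H$ therefore gives $\Sigma_\theta=T(s_\theta)$, where
\[
s_\theta(x)=n^{-1}S_\theta(\pi x/n)=\sigma^2c_H\pi^{-\beta}\sum_{l\in\mathbb Z}|x+2nl|^{-\beta}\asymp x^{-\beta}.
\]
A stationary noise with spectral density $\mathsf g$ has $G=T(g)$, where $g(x)=n^{-1}\mathsf g(\pi x/n)$. In these variables
\begin{equation}\label{eq:Jx}
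2\cJ_n(u)=\inf\Big\{\Big\|\frac{\partial_us_{\theta_0}}{s_{\theta_0}+g}\Big\|_2^2:\ g\ge0,\ \|g\|_p\le b\Big\}.
\end{equation}

We need two consequences of Jensen's inequality. First, a stationary noise with $\|g\|_p\le b$ belongs to $\cG_p^n$. Indeed, each eigenvalue of its covariance is an average of $\mathsf g$, and the $n$ averaging densities add up to $n$ times the uniform density. Second, the numbers $nG_{jj}$ are diagonal entries of $\bG$ in an orthonormal basis, so
\begin{equation}\label{eq:diag}
\|(G_{jj})_j\|_{\ell^p}\le b\qquad\text{for all }\bG\in\cG_p^n.
\end{equation}

Fix $\alpha=2+H_+\in(2,3)$, and note that $\alpha-\beta\ge1-H_+$. A \emph{weight} is a positive non-increasing function $w$ on $[1,n]$ such that $x^\alpha w(x)$ is non-decreasing. For $f$ locally Lipschitz on $(0,n]$, put
\[
[f]_w=\supess_{0<x\le n}\frac{|f(x)|+x|f'(x)|}{w(x\vee1)\,(x\wedge1)^{-\alpha}}.
\]
We write $[f]_H$ when $w(x)=x^{-1-2H}$, and $w_j=w(j)$.

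\begin{lemma}\label{lem:cosine}
Let $w$ be a weight and let $[f]_w\le1$. With constants independent of $w$:
\begin{enumerate}[label=(\roman*)]
\item $|K(f)_{jj}|\lesssim w_j\dfrac{\log2j}j$ and $\displaystyle\sum_k\frac{K(f)_{jk}^2}{w_jw_k}\lesssim\frac{\log^22j}j$;
\item $T(w(\cdot\vee1))\succeq c\,D(w)$;
\item $\pm T(f)\preceq C\,T(w(\cdot\vee1))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Extend $w$ to $(0,1)$ by $w_1x^{-\alpha}$. Both monotonicity properties persist. Let $j\le k$. Since $T(1)=I$,
\[
K(f)_{jk}=\operatorname{Re}\int_0^n\big(f(x)-f(k)\big)\varphi_j(x)\overline{\varphi_k(x)}\,dx.
\]
For $x\ge k/2$ we have $|f(x)-f(k)|\lesssim w_k(1\wedge|x-k|/k)$. By \eqref{eq:phi}, this gives $|f(x)-f(k)|\,|\varphi_k(x)|\lesssim w_k/x$. The contribution of this range is at most a constant times
\[
w_k\int_{k/2}^\infty\frac{dx}{x(1+|x-j|)}\lesssim w_k\frac{\log2j}k.
\]
For $x\le k/2$ we have $|\varphi_k(x)|\lesssim x/k^2$ and
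\[
|f(x)-f(k)|\le2w(x)\le2\sqrt{w_jw_k}\,(k/x)^{\alpha/2}(1\vee j/x)^{\alpha/2}.
\]
Splitting at $j/2$ and $2j$, and using $2<\alpha<3$, we get
\[
\int_0^\infty x^{1-\alpha/2}(1\vee j/x)^{\alpha/2}\,\frac{1\wedge(x/j)}{1+|x-j|}\,dx\lesssim j^{1-\alpha/2}\log2j.
\]
The two ranges together give
\[
\frac{|K(f)_{jk}|}{\sqrt{w_jw_k}}\lesssim\frac{\log2j}j\Big(\frac jk\Big)^{2-\alpha/2},\qquad j\le k.
\]
This proves the diagonal bound. The row bound follows from the symmetry of $K(f)$, since $\sum_{k\ge j}(j/k)^{4-\alpha}\lesssim j$ and $\sum_{k<j}k^{2-\alpha}\lesssim j^{3-\alpha}$.

(ii) For $v\in\R^{n-1}$ let $P=\sum_kv_k\varphi_k$, so that $v^\top T(f)v=\int_0^nf|P|^2$. The frequencies of $P$ lie in $[-\pi,\pi]$. Hence $P=P*\chi$ for a fixed Schwartz function $\chi$, and
\[
v_j^2\le2|P(j)|^2\lesssim\int_\R\frac{|P(x)|^2\,dx}{(1+|x-j|)^5}\lesssim\int_0^n\frac{|P(x)|^2\,dx}{(1+|x-j|)^5}.
\]
The last step uses that $|P|$ is even and $2n$-periodic. Multiply by $w_j$, use the bound $w_j\le w(x\vee1)(1+|x-j|)^3$, and sum over $j$.

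(iii) On $[1,n]$ we have $|f|\le w$. On $(0,1)$, \eqref{eq:phi} and the Cauchy--Schwarz inequality give
\[
|P(x)|^2\lesssim x^2\sum_jv_j^2w_j\sum_j\frac1{j^4w_j}\lesssim\frac{x^2}{w_1}\,v^\top D(w)v.
\]
Thus $\int_0^1|f||P|^2\lesssim v^\top D(w)v$, and we conclude by (ii).
\end{proof}

To apply this to the signal, write
\begin{equation}\label{eq:logs}
\log s_\theta(x)=2\log\sigma-\beta\log x+\log(c_H\pi^{-\beta})+\psi_H(x/n),
\end{equation}
where $\psi_H(y)=\log\big(1+\sum_{l\ne0}|y/(y+2l)|^\beta\big)$. Termwise differentiation shows that $\partial_H^k\psi_H$ and $y\,\partial_y\partial_H^k\psi_H$ are bounded on $(0,1]$ for $k\le2$, and that $|\partial_H\psi_H(y)|\lesssim y^{1+H_-}$. Put $|u|_*=|u_1|\log n+|u_2|$. Whenever $\theta_1\ge H-1/\log n$, we obtain
\begin{equation}\label{eq:symbols}
[s_\theta]_H\lesssim1,\qquad[\partial_us_\theta]_H\lesssim|u|_*,\qquad[\partial_u\partial_vs_\theta]_H\lesssim|u|_*|v|_*.
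\end{equation}

\subsection{Properties of the reference noise}

The function $g_H$ is non-increasing, and $\|g_H\|_p=b$. On $(0,n]$ define
\[
\bar s_H=(N_H+x)^{-\beta},\qquad w_H=x^{-\beta}+g_H,\qquad r_H=x^{-\beta}/w_H.
\]
Then $w_H$ is a weight. Let $M_H$ and $L_H$ be the mean and the standard deviation of $\log x$ under $\mu_H$. Set
\[
Q_H=\int_0^{n/N_H}(1+y)^{-\kappa\beta}dy,\qquad V_H=N_HQ_H^{2/\kappa}.
\]
The number $V_H$ plays the role of a sample size. With $h_u(x)=u_2-u_1\log x$, define a Euclidean norm on $\R^2$ by
\[
|u|_H^2=V_H\int_0^nh_u^2\,\mu_H=V_H\big((u_2-u_1M_H)^2+u_1^2L_H^2\big).
\]
We write $|u|_0$ for $|u|_{H_0}$.

Since $1\le N_H\le n$, we have $Q_H\gtrsim1$, $V_H\gtrsim1$ and $\mu_H\lesssim1$. The last bound gives $L_H+|M_H|\lesssim\log n$. As $\mu_H$ is non-increasing, the density $x\mu_H(x)$ of $\log x$ is at most $1$, so $L_H\gtrsim1$. It follows that
\begin{equation}\label{eq:norms}
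\sqrt{V_H}\,|u_1|\lesssim|u|_H\lesssim\sqrt{V_H}\,|u|_*,\qquad|u|_*\lesssim\frac{\log n}{\sqrt{V_H}\,L_H}\,|u|_H.
\end{equation}

\begin{lemma}\label{lem:reference}
The following hold uniformly in $H\in[H_-,H_+]$.
\begin{enumerate}[label=(\roman*)]
\item $r_H^2\lesssim V_H\mu_H$ on $(0,n]$.
\item If $g\ge0$ and $\|g\|_p\le2b$, then for every measurable $h$,
\[
\Big\|\frac{h\,\bar s_H}{\bar s_H+g}\Big\|_2\gtrsim\sqrt{V_H}\,\|h\|_{L^\kappa(\mu_H)}.
\]
\item Let $\theta\in\Theta$. Let $\ell=\partial_u\log s_\theta$, or let $\ell=\log(s_{\theta+u}/s_\theta)$ with $\theta+u\in\Theta$. Then $\|\ell r_H\|_2\lesssim|u|_H$, and the set $\{\sqrt{V_H}\,|\ell|\ge c|u|_H\}$ has $\mu_H$-probability at least $c$.
\item $\cJ_n(u)\asymp|u|_0^2$. If $H\le H_0+1/\log n$, then $|u|_H\gtrsim|u|_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the index $H$ in the first three parts.

(i) We have $V\mu(x)=Q^{2/p}(1+x/N)^{-\kappa\beta}$. For $x\le N$ this is bounded below, while $r\le1$. If $x>N$, then $N<n$ and $b=N^{1/p-\beta}$. Thus $g_H=N^{-\beta}Q^{-1/p}(1+x/N)^{-\kappa\beta/p}$. The claim follows from $r\le x^{-\beta}/g_H$ and $1-\kappa/p=\kappa/2$.

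(ii) H\"older's inequality gives $\|h\bar s\|_\kappa\le\|h\bar s/(\bar s+g)\|_2\,\|\bar s+g\|_p$. The left side equals $N^{1/\kappa-\beta}Q^{1/\kappa}\|h\|_{L^\kappa(\mu)}$. Since $b\le N^{1/p-\beta}$, we also have $\|\bar s+g\|_p\lesssim N^{1/p-\beta}$.

(iii) By \eqref{eq:logs}, $\ell=h+e$ with $h=2h_u+a$. Here $a$ is a constant, $|a|\lesssim|u_1|$, and $|e(x)|\lesssim|u_1|(x/n)^{1+H_-}$. Let $\nu=\|h\|_{L^2(\mu)}$. Both $\nu$ and $\|h_u\|_{L^2(\mu)}$ are at least $L|u_1|\gtrsim|u_1|$. Hence $\sqrt V\nu\asymp|u|_H$, and the first claim follows from (i).

Under $\mu$, the variable $\log x$ has a log-concave density. A log-concave density with mean $0$ and variance $1$ is at most $Ce^{-c|z|}$, with absolute constants, see for instance \cite{KS16}. So if $u_1\ne0$, then $h/\nu=a_1+a_2\zeta$, where $a_1^2+a_2^2=1$ and $\zeta$ has such a density. The density of $h/\nu$ on $[-1/2,1/2]$ is therefore bounded by an absolute constant. This gives $\mu(|h|<t\nu)\le Ct$ for $t\le1/2$, which is also true if $u_1=0$.

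The interval $(0,\epsilon n]$ has probability at least $\epsilon$, because $\mu$ is non-increasing. On a subset of it of probability at least $\epsilon/2$, we thus have $|h|\ge c\epsilon\nu$ and $|e|\le C\epsilon^{1+H_-}\nu$. A small constant $\epsilon$ gives the second claim.

(iv) Let $\ell=\partial_u\log s_{\theta_0}$. Taking $g=g_{H_0}$ in \eqref{eq:Jx} and using (iii) gives $\cJ_n(u)\lesssim|u|_0^2$. The reverse inequality follows from $s_{\theta_0}\gtrsim\bar s_{H_0}$, (ii) and (iii). If $H\le H_0+1/\log n$, then $x^{-1-2H}\gtrsim\bar s_{H_0}$ on $(0,n]$. Hence
\[
|u|_H\gtrsim\|\ell r_H\|_2\gtrsim\Big\|\frac{\ell\,\bar s_{H_0}}{\bar s_{H_0}+g_H}\Big\|_2\gtrsim|u|_0.\qedhere
\]
\end{proof}

From now on, $N,Q,V,L,M$ without an index refer to $H_0$.

\begin{lemma}\label{lem:orders}
We have the following orders of magnitude.
\[
\begin{array}{l|ccc}
&V&L&L+|M|\\ \hline
H_0>H_p^*&n\rho_n^{-2/(2H_0+1-1/p)}&1&\log(2+V)\\
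H_0=H_p^*&n\rho_n^{-4}(\log2\rho_n)^{1+2/p}&\log2\rho_n&\log n\\
H_0<H_p^*&n\rho_n^{-4}&1&\log n
\end{array}
\]
\end{lemma}

\begin{proof}
We have $n/N=\rho_n^{2/(\beta-1/p)}$, and $\kappa\beta-1$ has the sign of $H_0-H_p^*$.

If $\kappa\beta>1$, then $Q\asymp1$ and $\log(x/N)$ has a bounded second moment under $\mu_{H_0}$.

If $\kappa\beta<1$, then $Q\asymp(n/N)^{1-\kappa\beta}$, so $V\asymp n(n/N)^{2/p-2\beta}=n\rho_n^{-4}$. Also $\mu_{H_0}(x)\lesssim n^{-1}(x/n)^{-\kappa\beta}$, so $\log(x/n)$ has a bounded second moment.

If $\kappa\beta=1$, then $N=n\rho_n^{-4}$, $Q=\log(1+\rho_n^4)$, and $\log(1+x/N)$ is uniform on $[0,Q]$. Its difference with $\log(x/N)$ has a bounded second moment. Since $L\gtrsim1$, we get $L\asymp Q$ and $M=\log N+Q/2+O(1)$.
\end{proof}

The off-diagonal errors will be measured by
\[
E_H=1+\sum_jr_H(j)^2\,\frac{\log^22j}j.
\]
We have $r_H\le1$, and $\sum_jr_H(j)^2\lesssim V_H$ by Lemma \ref{lem:reference}(i). Splitting the sum at $j=2+V_H$ gives $E_H\lesssim\log^3(2+V_H)$.

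\begin{lemma}\label{lem:small}
Let Assumption \ref{ass} hold and put $\delta_n=(\log n)^{-3/2}$. Then $V\gtrsim\log^3n$ and
\begin{equation}\label{eq:small1}
|u|_*\lesssim\delta_n|u|_0,\qquad\sqrt V\,|u|_*|v|_*\lesssim\delta_n|u|_0|v|_0.
\end{equation}
Moreover, for all $H\le H_0+1/\log n$,
\begin{equation}\label{eq:small2}
\sqrt{E_H}\,|u|_*\lesssim|u|_H/\log n.
\end{equation}
\end{lemma}

\begin{proof}
We first check that $VL^4\gtrsim\log^7n$. If $p>1$ or $H_0<1/4$, then $V$ is at least a positive power of $n$. If $p=1$ and $H_0=1/4$, then $VL^4\asymp N\log^7(1+n/N)$ with $1\le N\le n$. If $p=1$ and $H_0>1/4$, then $V\asymp n\wedge\tau_n^{-1/H_0}$. The bound holds in each case.

As $L\lesssim\log n$, we get $VL^2\gtrsim\log^5n$ and $V\gtrsim\log^3n$. Then \eqref{eq:small1} follows from \eqref{eq:norms}.

Minimising $|u|_H\gtrsim|u|_0$ over $u$ with $u_1=1$ gives $V_HL_H^2\gtrsim VL^2\gtrsim\log^5n$. Since $\sqrt{E_H}\lesssim(V_HL_H^2)^{1/10}$, \eqref{eq:norms} also gives \eqref{eq:small2}.
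\end{proof}

\subsection{Comparison with the Whittle information}

We first record a bound for Riemann sums. Let $[f]_H\le1$. Suppose that a function $q$ and numbers $q_j$ satisfy, on each interval $[j,j+1)$,
\[
q\wedge q_j\gtrsim j^{-\beta},\qquad|q-q_j|\lesssim q\,\frac{\log2j}j.
\]
Then $|f/q-f(j)/q_j|\lesssim j^{-1}\log2j$ on that interval. This sequence is square summable, so
\begin{equation}\label{eq:riemann}
\Big(\sum_j\frac{f(j)^2}{q_j^2}\Big)^{1/2}=\|f/q\|_{L^2(1,n)}+O(1).
\end{equation}

\begin{proposition}\label{prop:compare}
Let $H\in[H_-,H_+]$ and $[f]_H\le1$.
\begin{enumerate}[label=(\roman*)]
\item We have $\|K(f)\|_{D(w_H)}\lesssim\sqrt{E_H}$ and
\[
\|T(f)\|_{D(w_H)}\lesssim\|f/w_H\|_{L^2(1,n)}+\sqrt{E_H}\lesssim\sqrt{V_H}.
\]
\item Let $q\gtrsim x^{-\beta}$ with $[q]_H\lesssim1$. Let $0<\eta\le1$, $\bG\in\cG_p^n$ and $\Omega=T(q)+G+\eta D(g_H)$. Then $\Omega\succeq c\eta D(w_H)$, and there is $g\ge0$ with $\|g\|_p\le(1+\eta)b$ such that
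\[
\|T(f)\|_\Omega\ge\Big\|\frac f{q+g}\Big\|_{L^2(1,n)}-\frac C\eta\sqrt{E_H}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Use $2r_H(j)r_H(k)\le r_H(j)^2+r_H(k)^2$, and Lemma \ref{lem:cosine}(i) with the weight $x^{-\beta}$:
\[
\|K(f)\|^2_{D(w_H)}=\sum_{j,k}r_H(j)r_H(k)\frac{K(f)_{jk}^2}{(jk)^{-\beta}}\lesssim E_H.
\]
The diagonal part $D(f)$ is bounded by \eqref{eq:riemann} with $q=w_H$. The last inequality follows from Lemma \ref{lem:reference}(i).

(ii) Lemma \ref{lem:cosine}(ii) gives $T(q)\succeq cD(x^{-\beta})$, which proves the first claim. By (i) and Lemma \ref{lem:pinch},
\[
\|T(f)\|_\Omega\ge\|D(f)\|_\Omega-\frac C\eta\sqrt{E_H}\ge\Big(\sum_j\frac{f(j)^2}{\Omega_{jj}^2}\Big)^{1/2}-\frac C\eta\sqrt{E_H}.
\]
Let $g=G_{jj}+\eta g_H(j)$ on $[j,j+1)$ and $g=0$ on $(0,1)$. By \eqref{eq:diag} and the monotonicity of $g_H$, we have $\|g\|_p\le(1+\eta)b$. On $[j,j+1)$, Lemma \ref{lem:cosine}(i) gives
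\[
|q+g-\Omega_{jj}|\le|q-q(j)|+|K(q)_{jj}|\lesssim j^{-\beta-1}\log2j.
\]
We conclude by \eqref{eq:riemann}, applied to $q+g$ and the numbers $\Omega_{jj}$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:proofupper}

\subsection{Outline of the proof}

Assumption \ref{ass} is in force. We first show that every admissible noise leaves at least the information $\cJ_n$, and that it keeps distinct parameters apart. This places the pilot estimator within $O(\sqrt{\log n})$ of the true value in the norm $|\cdot|_0$. At that distance the model is almost linear, and one correction step suffices.

\subsection{Information and separation}

Write $\Omega_0=\Omega_{\theta_0}$ and
\[
d(\theta,\theta')=\|\Sigma_{\theta'}-\Sigma_\theta\|_{\Sigma_\theta+\Sigma_{\theta'}+G}.
\]

\begin{proposition}\label{prop:info}
The following hold uniformly over $\bG\in\cG_p^n$.
\begin{enumerate}[label=(\roman*)]
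\item Uniformly in $u\in\R^2$,
\[
(1-o(1))\sqrt{2\cJ_n(u)}\le\|\partial_u\Sigma_{\theta_0}\|_{\Omega_0}\lesssim\eta_n^{-1}|u|_0.
\]
\item If $\theta,\theta'\in\Theta$ and $\theta_1\le H_0+1/\log n$, then $d(\theta,\theta')\gtrsim\sqrt V\wedge|\theta'-\theta|_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $f=\partial_us_{\theta_0}$ and $q=s_{\theta_0}$. Both $[f]_{H_0}$ and $\|f/q\|_{L^2(0,1)}$ are $O(|u|_*)$. Apply Proposition \ref{prop:compare}(ii) with $\eta=\eta_n$. The function $g/(1+\eta_n)$ is admissible in \eqref{eq:Jx}, so
\[
\|\partial_u\Sigma_{\theta_0}\|_{\Omega_0}\ge\frac{\sqrt{2\cJ_n(u)}}{1+\eta_n}-\frac C{\eta_n}\sqrt{E_{H_0}}\,|u|_*.
\]
The last term is $o(\sqrt{\cJ_n(u)})$, by \eqref{eq:small2} and Lemma \ref{lem:reference}(iv). The upper bound follows from $\Omega_0\succeq c\eta_nD(w_{H_0})$, Proposition \ref{prop:compare}(i), Lemma \ref{lem:reference}(iii) and \eqref{eq:small2}.

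(ii) Let $u=\theta'-\theta$, $H=\theta_1\wedge\theta_1'$, $f=s_{\theta'}-s_\theta$, $q=s_{\theta'}+s_\theta$ and $\ell=\log(s_{\theta'}/s_\theta)$. Then $|f|/q=\tanh(|\ell|/2)\asymp1\wedge|\ell|$. By \eqref{eq:logs} and \eqref{eq:symbols}, both $[f]_H$ and $\|f/q\|_{L^2(0,1)}$ are $O(1\wedge|u|_*)$. Proposition \ref{prop:compare}(ii) with $\eta=1$ gives a function $g$ with $\|g\|_p\le2b$ and
\[
d(\theta,\theta')\ge c\,\Big\|\frac{(1\wedge|\ell|)\,\bar s_H}{\bar s_H+g}\Big\|_2-C\sqrt{E_H}\,(1\wedge|u|_*).
\]
By Lemma \ref{lem:reference}(ii) and (iii), the first term is at least $c(\sqrt{V_H}\wedge|u|_H)$. By \eqref{eq:small2}, applied to $u$ and to $(0,1)$, the second is at most $C(\sqrt{V_H}\wedge|u|_H)/\log n$. Lemma \ref{lem:reference}(iv), applied to the same two vectors, completes the proof.
\end{proof}

\subsection{The pilot estimator}

\begin{lemma}\label{lem:pilot}
There is a constant $R$ such that the ball $B_n=\{\vartheta:|\vartheta-\theta_0|_0\le R\sqrt{\log n}\}$ contains $U_n$, and $\PP_{\theta,\bG}(\widetilde\theta_n\in B_n)\to1$ uniformly over $\theta\in U_n$ and $\bG\in\cG_p^n$.
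\end{lemma}

\begin{proof}
The Hellinger affinity of two centred Gaussian laws with covariances $A$ and $B$ equals $\prod_i(1-\lambda_i^2)^{1/4}$, where the $\lambda_i$ are the eigenvalues of $(A+B)^{-1}(A-B)$. It is thus at most $\exp(-\|A-B\|_{A+B}^2/4)$. If $\mathsf p_\theta$ is the density of $Z$, this gives
\begin{equation}\label{eq:affinity}
\int\sqrt{\mathsf p_\theta\mathsf p_{\theta'}}\le\exp\big(-d(\theta,\theta')^2/16\big).
\end{equation}

Let $\theta\in U_n$ and let $\theta^\circ$ be a nearest grid point, so that $|\theta-\theta^\circ|_*\lesssim n^{-1}\log n$. By Lemma \ref{lem:cosine}(iii) and \eqref{eq:symbols}, $\pm(\Sigma_\theta-\Sigma_{\theta^\circ})\preceq Cn^{-1}(\log n)\Sigma_\theta$. The exact formula for the affinity then shows that the total variation distance between $\mathsf p_\theta$ and $\mathsf p_{\theta^\circ}$ tends to $0$. We may therefore work under $\theta^\circ$.

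Lemma \ref{lem:reference}(iv), \eqref{eq:norms} and $V\lesssim n$ give $|\theta-\theta_0|_0+|\theta^\circ-\theta_0|_0\lesssim\sqrt{\log n}$. By \eqref{eq:small1}, $\theta_1^\circ\le H_0+1/\log n$.

By Markov's inequality, the probability that $\mathsf p_\vartheta(Z)\ge\mathsf p_{\theta^\circ}(Z)$ is at most the affinity of these two densities. The grid has $O(n^2)$ points. So \eqref{eq:affinity} gives $d(\theta^\circ,\widetilde\theta_n)^2\le48\log n$ with probability $1-O(1/n)$. Since $V\gtrsim\log^3n$, Proposition \ref{prop:info}(ii) then forces $|\widetilde\theta_n-\theta^\circ|_0\lesssim\sqrt{\log n}$.
\end{proof}

\subsection{Completion of the proof}

Take arbitrary sequences $\theta\in U_n$ and $\bG\in\cG_p^n$.

\medskip\noindent\textit{Step 1: stability on $B_n$.}
By \eqref{eq:small1}, $|\vartheta-\theta_0|_*\lesssim1/\log n$ on $B_n$, and in particular $B_n\subset\Theta$. The map $H\mapsto\log N_H$ is Lipschitz with constant $C\log n$. Hence so is $H\mapsto\log g_H(x)$, uniformly in $x$. Combining this with Lemma \ref{lem:cosine}(iii), \eqref{eq:symbols} and \eqref{eq:small1}, we get for $\vartheta,\vartheta'\in B_n$
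\begin{equation}\label{eq:lip1}
\pm(\Omega_\vartheta-\Omega_{\vartheta'})\preceq C\delta_n|\vartheta-\vartheta'|_0\,\Omega_0.
\end{equation}
Similarly, Proposition \ref{prop:compare}, \eqref{eq:symbols} and \eqref{eq:small1} give
\begin{equation}\label{eq:lip2}
\|\partial_v\Sigma_\vartheta-\partial_v\Sigma_{\vartheta'}\|_{\Omega_0}\lesssim\eta_n^{-1}\delta_n|v|_0\,|\vartheta-\vartheta'|_0.
\end{equation}

Let $e_1,e_2$ be orthonormal for $|\cdot|_0$, and let $\Psi(\vartheta)_{kl}=\langle\partial_{e_k}\Sigma_\vartheta,\partial_{e_l}\Sigma_\vartheta\rangle_{\Omega_\vartheta}$. Proposition \ref{prop:info}(i) gives $cI\preceq\Psi(\theta_0)\preceq C\eta_n^{-2}I$. By \eqref{eq:lip1} and \eqref{eq:lip2}, $\Psi$ is Lipschitz on $B_n$ with constant $C\eta_n^{-2}\delta_n$. Hence $\Psi^{-1}$ is bounded on $B_n$, with a Lipschitz constant of the same order.

For a symmetric matrix $Y$, the minimiser of $u\mapsto\|Y-\partial_u\Sigma_\vartheta\|_{\Omega_\vartheta}$ is
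\[
\Pi_\vartheta(Y)=\sum_k\Tr\big(A_k(\vartheta)Y\big)e_k,\qquad
A_k(\vartheta)=\sum_l\big(\Psi(\vartheta)^{-1}\big)_{kl}\,\Omega_\vartheta^{-1}(\partial_{e_l}\Sigma_\vartheta)\Omega_\vartheta^{-1}.
\]
By the product rule, $\Omega_0^{1/2}A_k(\vartheta)\Omega_0^{1/2}$ has Frobenius norm at most $C\eta_n^{-1}$ on $B_n$, and it is Lipschitz in that norm with constant $C\eta_n^{-3}\delta_n$.

\medskip\noindent\textit{Step 2: linearisation.}
Put $\Xi=ZZ^\top-G-\Sigma_\theta$. On the event $\widetilde\theta_n\in B_n$, definition \eqref{eq:estimator} reads
\[
\widehat\theta_n-\theta=\Pi_{\widetilde\theta_n}(\Xi)+\Pi_{\widetilde\theta_n}\big(\Sigma_\theta-\Sigma_{\widetilde\theta_n}-\partial_{\theta-\widetilde\theta_n}\Sigma_{\widetilde\theta_n}\big).
\]
By \eqref{eq:lip2} and Taylor's formula, the last term has $|\cdot|_0$-norm at most $C\eta_n^{-2}\delta_n\log n$, which tends to $0$.

By \eqref{eq:lip1}, the covariance of $Z$ is at most $(1+o(1))\Omega_0$. Hence the centred Gaussian quadratic form $\Tr(A\Xi)$ has $L^4$-norm at most $C\|\Omega_0^{1/2}A\Omega_0^{1/2}\|_F$. It follows that
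\[
\mathbb E\,|\Pi_\vartheta(\Xi)-\Pi_{\vartheta'}(\Xi)|_0^4\lesssim\big(\eta_n^{-3}\delta_n|\vartheta-\vartheta'|_0\big)^4.
\]
We rescale $B_n$ to the unit disc and apply Kolmogorov's continuity criterion, with exponent $4$ in dimension $2$. This gives
\[
\mathbb E\sup_{\vartheta\in B_n}|\Pi_\vartheta(\Xi)-\Pi_{\theta_0}(\Xi)|_0\lesssim\eta_n^{-3}\delta_n\sqrt{\log n}\to0.
\]
We have $\cI_{n,m}u_m^2\le\cJ_n(u)\lesssim|u|_0^2$ for every $u$. With Lemma \ref{lem:pilot}, we conclude that
\[
\sqrt{\cI_{n,m}}\,(\widehat\theta_{n,m}-\theta_m)=\sqrt{\cI_{n,m}}\,\Pi_{\theta_0}(\Xi)_m+o_\PP(1).
\]

\medskip\noindent\textit{Step 3: the leading term.}
The linear form $Y\mapsto\sqrt{\cI_{n,m}}\,\Pi_{\theta_0}(Y)_m$ factors through the orthogonal projection onto the plane $\{\partial_u\Sigma_{\theta_0}:u\in\R^2\}$. It therefore equals $\langle\partial_v\Sigma_{\theta_0},Y\rangle_{\Omega_0}$ for some $v$. By Proposition \ref{prop:info}(i),
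\[
\|\partial_v\Sigma_{\theta_0}\|_{\Omega_0}^2=\sup_{u\ne0}\frac{\cI_{n,m}u_m^2}{\|\partial_u\Sigma_{\theta_0}\|_{\Omega_0}^2}\le\frac{1+o(1)}2.
\]
In particular $|v|_0\lesssim1$. Lemma \ref{lem:cosine}(iii) and \eqref{eq:small1} then give $\pm\partial_v\Sigma_{\theta_0}\preceq C\delta_n\Omega_0$.

The leading term thus has the law of $\sum_i\lambda_i(\xi_i^2-1)$, where the $\xi_i$ are independent standard Gaussian variables, $2\sum_i\lambda_i^2\le1+o(1)$ and $\max_i|\lambda_i|\to0$. By Lyapunov's theorem, each of its subsequential limits is a centred Gaussian law with variance at most $1$. This proves Theorem \ref{thm:upper}. \qed

\section{Proof of Theorem \ref{thm:lower}}

\subsection{Outline of the proof}

We take a near minimiser in the definition of $\cI_{n,m}$ and smooth it so that Lemma \ref{lem:cosine} applies. We then show that the exact Fisher information under this noise is asymptotically at most the Whittle information. The result follows from local asymptotic normality along one direction. In this section $s=s_{\theta_0}$ and $w=w_{H_0}$.

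\subsection{Construction of the noise}

Fix $0<\epsilon<1/2$. For a direction $u$, put $\ell=\partial_u\log s$ and $\Phi(g)=\|\ell s/(s+g)\|_2$.

\begin{lemma}\label{lem:noise}
There are a vector $u$ with $u_m=\cI_{n,m}^{-1/2}$ and $\cJ_n(u)\le1+\epsilon$, and a function $g$, such that
\[
\|g\|_p\le b,\qquad g\ge c\epsilon g_{H_0},\qquad[g]_w\le C\epsilon^{-3},\qquad\Phi(g)\le\sqrt2+C\epsilon.
\]
The constants do not depend on $\epsilon$.
\end{lemma}

\begin{proof}
By homogeneity of $\cJ_n$, we can choose $u$ with $u_m=\cI_{n,m}^{-1/2}$, and $g^{(0)}\ge0$ with $\|g^{(0)}\|_p\le b$, such that $\Phi(g^{(0)})^2\le2(1+\epsilon)$. Then $|u|_0\lesssim1$. Put
\[
g^{(1)}=\big(g^{(0)}\wedge(w/\epsilon)\big)+\epsilon g_{H_0},\qquad g^{(2)}(x)=\epsilon^{-2}\int_0^{\epsilon^2}g^{(1)}(e^{-t}x)\,dt.
\]
We have $g^{(2)}\ge\epsilon g_{H_0}$ and $\|g^{(2)}\|_p\le e^{\epsilon^2}(1+\epsilon)b$. Almost everywhere,
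\[
x\,\partial_xg^{(2)}(x)=\epsilon^{-2}\big(g^{(1)}(x)-g^{(1)}(e^{-\epsilon^2}x)\big),
\]
so $[g^{(2)}]_w\le C\epsilon^{-3}$.

By Lemma \ref{lem:reference}(iii), $\Phi(g^{(1)})\le\Phi(g^{(0)})+\Phi(w/\epsilon)\le\sqrt2+C\epsilon$. Let $0\le t\le\epsilon^2$. From \eqref{eq:logs}, $s(e^ty)\le e^{Ct}s(y)$ and $|\ell(e^ty)-\ell(y)|\le Ct|u_1|$. The change of variable $x=e^ty$ gives
\[
\Phi\big(g^{(1)}(e^{-t}\cdot)\big)\le e^{Ct}\Big(\Phi(g^{(1)})+Ct|u_1|\,\Big\|\frac s{s+g^{(1)}}\Big\|_2\Big).
\]
The last norm is at most $C\sqrt V/\epsilon$ by Lemma \ref{lem:reference}(i), and $\sqrt V|u_1|\lesssim1$ by \eqref{eq:norms}. The right side is therefore at most $\sqrt2+C\epsilon$. As $\Phi^2$ is convex, the same bound holds for $\Phi(g^{(2)})$. It remains to take $g=g^{(2)}/(e^{\epsilon^2}(1+\epsilon))$.
\end{proof}

The noise is the stationary Gaussian sequence with spectral density $\mathsf g(\lambda)=ng(n|\lambda|/\pi)$. Its covariance $\bG_n$ belongs to $\cG_p^n$. It is positive definite because $g>0$.

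\subsection{The exact information}

In this subsection $\epsilon$ is fixed, and implied constants and $o(1)$ terms may depend on it. Let $q=s+g$, and let $\Omega=T(q)$ be the covariance of $Z$ under $\theta_0$. We have $q\gtrsim w(\cdot\vee1)$ and $[q]_w\lesssim1$. Hence $q\asymp w$ on $[1,n]$, and $\Omega\succeq cD(w)$ by Lemma \ref{lem:cosine}(ii).

Let $\Lambda=D(\ell s)$. By Proposition \ref{prop:compare}(i) and \eqref{eq:small2},
\[
\|\partial_u\Sigma_{\theta_0}-\Lambda\|_\Omega\lesssim\sqrt{E_{H_0}}\,|u|_*\to0.
\]
For a matrix $A$, write $\widetilde A=D(q)^{-1/2}AD(q)^{-1/2}$. Then $\widetilde\Omega=I+\widetilde K$ with $K=K(q)$, and $\widetilde\Omega^{-1}$ is bounded in operator norm. Therefore
\[
\|\Lambda\|_\Omega\le\|\widetilde\Omega^{-1}\widetilde\Lambda\|_F=\|\widetilde\Lambda-\widetilde\Omega^{-1}\widetilde K\widetilde\Lambda\|_F\le\|\widetilde\Lambda\|_F+O\big(\|\widetilde K\widetilde\Lambda\|_F\big).
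\]
We have $|\widetilde\Lambda_{jj}|\lesssim|u|_*r_{H_0}(j)$. Lemma \ref{lem:cosine}(i), with the weight $w$, then gives $\|\widetilde K\widetilde\Lambda\|_F^2\lesssim|u|_*^2E_{H_0}\to0$. By \eqref{eq:riemann}, $\|\widetilde\Lambda\|_F\le\Phi(g)+o(1)$. We have shown that
\begin{equation}\label{eq:infoZ}
\|\partial_u\Sigma_{\theta_0}\|_\Omega\le\Phi(g)+o(1).
\end{equation}
By Proposition \ref{prop:compare}(i), \eqref{eq:symbols} and \eqref{eq:small1}, we also have, uniformly in $|z|\le1/\epsilon$,
\begin{equation}\label{eq:remZ}
\|\Sigma_{\theta_0+zu}-\Sigma_{\theta_0}-z\,\partial_u\Sigma_{\theta_0}\|_\Omega\lesssim\sqrt V\,|u|_*^2\to0.
\end{equation}

The vector $X$ has one more dimension than $Z$. We check that this adds nothing. Let $\boldsymbol\Sigma_\theta$ be the $n\times n$ covariance of the signal, and let $\boldsymbol\Omega=\boldsymbol\Sigma_{\theta_0}+\bG_n$. Let $A$ be the matrix inside the norm in \eqref{eq:infoZ} or \eqref{eq:remZ}, and let $\mathbf A$ be its $n\times n$ counterpart. As quadratic forms, $A$ and $\Omega$ are the restrictions of $\mathbf A$ and $\boldsymbol\Omega$ to the hyperplane of contrasts.

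Lemma \ref{lem:cosine}(iii) gives $\pm A\preceq o(1)\Sigma_{\theta_0}$. Since $W_0^H=0$, every linear form in the sampled signal equals a contrast, so $\pm\mathbf A\preceq o(1)\boldsymbol\Sigma_{\theta_0}$. Thus all eigenvalues $\lambda_i$ of $\boldsymbol\Omega^{-1/2}\mathbf A\boldsymbol\Omega^{-1/2}$ are uniformly $o(1)$. By Cauchy's interlacing theorem,
\begin{equation}\label{eq:interlace}
\|A\|_\Omega^2\le\|\mathbf A\|_{\boldsymbol\Omega}^2\le\|A\|_\Omega^2+2\max_i\lambda_i^2=\|A\|_\Omega^2+o(1).
\end{equation}

\subsection{Conclusion}

Let $\epsilon$ tend to $0$ with $n$, so slowly that all the $o(1)$ terms above still tend to $0$. Put $I_n=\frac12\|\partial_u\boldsymbol\Sigma_{\theta_0}\|^2_{\boldsymbol\Omega}$. By Lemma \ref{lem:noise}, \eqref{eq:infoZ} and \eqref{eq:interlace}, $\limsup I_n\le1$. Since $\Omega\preceq\Omega_0$ and $\cJ_n(u)\ge1$, Proposition \ref{prop:info}(i) gives $\liminf I_n\ge1$.

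Fix $z\in\R$ and let
\[
B=\boldsymbol\Omega^{-1/2}(\partial_u\boldsymbol\Sigma_{\theta_0})\boldsymbol\Omega^{-1/2},\qquad
B_z=\boldsymbol\Omega^{-1/2}(\boldsymbol\Sigma_{\theta_0+zu}-\boldsymbol\Sigma_{\theta_0})\boldsymbol\Omega^{-1/2}.
\]
We know that $\|B\|_F^2\to2$, that $B\to0$ in operator norm, and that $\|B_z-zB\|_F\to0$. Under $\theta_0$, the vector $\xi=\boldsymbol\Omega^{-1/2}X$ is standard Gaussian. Expanding to second order in $B_z$,
\begin{align*}
\log\frac{d\PP_{\theta_0+zu,\bG_n}}{d\PP_{\theta_0,\bG_n}}
&=-\tfrac12\log\det(I+B_z)+\tfrac12\xi^\top\big(I-(I+B_z)^{-1}\big)\xi\\
&=z\,\frac{\xi^\top B\xi-\Tr B}2-\frac{z^2}2+o_\PP(1).
\end{align*}
The coefficient of $z$ converges in law to $\mathcal N$. So the family indexed by $z$ is locally asymptotically normal with information $1$.

For such a family, the H\'ajek--Le Cam minimax theorem \cite[Theorem 3.11.5]{vdVW96} states that all estimators $\widehat z_n$ satisfy
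\[
\sup_{\mathcal Z\subset\R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{z\in\mathcal Z}\ \PP_{\theta_0+zu,\bG_n}(|\widehat z_n-z|>t)\ge\PP(|\mathcal N|>t).
\]
Take $\widehat z_n=\sqrt{\cI_{n,m}}\,(T_n-\theta_{0,m})$. Since $\cJ_n(zu)\le2z^2$, the point $\theta_0+zu$ lies in $U_n$ for large $n$. This proves Theorem \ref{thm:lower}. \qed

\begin{remark}\label{rem:fixed}
Let $p=1$, $\tau_n=\tau$ and $H_0<1/4$. Consider the fixed stationary noise of variance $\tau^2$ whose spectral density is proportional to $|\lambda|^{-1}\log^{-2}(e^2\pi/|\lambda|)$. Its rescaled density $g(x)=cx^{-1}\log^{-2}(e^2n/x)$ is a weight, so $G\succeq cD(g)$. Take $u=n^{2H_0-1/2}(1,\log n)$ and $f=s_{\theta_0+u}-s_{\theta_0}$. By \eqref{eq:logs},
\[
\|D(f)\|^2_{D(g)}\lesssim u_1^2\sum_{j<n}j^{-4H_0}\log^6(e^2n/j)\lesssim1.
\]
The proof of Proposition \ref{prop:compare}(i) gives $\|K(f)\|^2_{D(g)}\lesssim u_1^2\log^6n\to0$. The argument leading to \eqref{eq:interlace} then shows that the Kullback--Leibler divergence between the laws of $X$ under $\theta_0+u$ and $\theta_0$ is bounded. So no estimator of $H$ has error $o_\PP(n^{2H_0-1/2})$ at both points.
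\end{remark}

\section{Proofs of the results of Section \ref{sec:rates}}\label{sec:proofrates}

\subsection{Proof of Theorem \ref{thm:orders}}

By Lemma \ref{lem:reference}(iv), it suffices to minimise $|u|_0^2$ with one coordinate of $u$ equal to $1$. This gives
\[
\cI_{n,1}\asymp VL^2,\qquad\cI_{n,2}\asymp\frac{VL^2}{L^2+M^2}.
\]
The result follows from Lemma \ref{lem:orders}. \qed

\subsection{Proof of Theorem \ref{thm:constants}}

Write $H=H_0$, $F=F_H$ and $f_a=\partial_HF-aF$. When $u_1=1$, we have $\partial_uS_{\theta_0}=\sigma_0^2n^{-2H}f_a$, where $a=2\log n-2u_2$ takes all real values. For $0\le\delta<\pi$, put
\[
\mathcal A(a,\delta)=\frac{\sigma_0^4n^{1-4H}}{2\tau_n^4}\Big(\frac1\pi\int_\delta^\pi|f_a|^{2/3}d\lambda\Big)^3.
\]
For $\delta>0$ we have $\int_\delta^\pi S_{\theta_0}\lesssim(n\delta)^{-2H}$. H\"older's inequality on $[\delta,\pi]$ therefore gives
\begin{equation}\label{eq:constlow}
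\cI_{n,1}\ge\big(1+C\tau_n^{-2}(n\delta)^{-2H}\big)^{-2}\min_a\mathcal A(a,\delta).
\end{equation}
Taking $\mathsf g$ proportional to $|f_a|^{2/3}$ on $[\delta,\pi]$ and zero elsewhere in \eqref{eq:J} gives
\begin{equation}\label{eq:constup}
\cI_{n,1}\le\mathcal A(a,\delta)+\frac n{2\pi}\int_0^\delta(f_a/F)^2d\lambda.
\end{equation}

(i) The function $|f_a|^{2/3}$ is integrable because $H<1/4$. The upper bound is \eqref{eq:constup} with $\delta=0$. For the lower bound, take $\delta=\rho_n^{-1/(2H)}\to0$. The first factor in \eqref{eq:constlow} is then $(1+C/\rho_n)^{-2}$, which tends to $1$. The minimisers in $a$ stay bounded, because $\int_1^\pi|f_a|^{2/3}\to\infty$ as $|a|\to\infty$. By dominated convergence, $\min_a\mathcal A(a,\delta)\sim\min_a\mathcal A(a,0)$.

(ii) Let $\mathcal L=\log(n\tau_n^4)$ and $\delta=\mathcal Le^{-\mathcal L}$. The first factor in \eqref{eq:constlow} is $(1+C\mathcal L^{-1/2})^{-2}$, which tends to $1$. We have
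\[
c_H^{2/3}\lambda^{-1}\le F^{2/3}\le c_H^{2/3}\lambda^{-1}+C,\qquad f_a/F=2\log(1/\lambda)-a+O(1),
\]
where the $O(1)$ term does not depend on $a$. Substitute $t=\log(1/\lambda)$ and note that $\log(1/\delta)\sim\mathcal L$. We obtain
\[
\min_a\int_\delta^\pi|f_a|^{2/3}d\lambda\sim c_H^{2/3}\min_a\int_0^{\mathcal L}|2t-a|^{2/3}dt=\frac35\,c_H^{2/3}\mathcal L^{5/3},
\]
and $a=\mathcal L$ attains this asymptotically. For this $a$, the last term of \eqref{eq:constup} is $O(n\delta\mathcal L^2)=O(\tau_n^{-4}\mathcal L^3)$, which is negligible. Since $c_{1/4}^2=\pi/8$,
\[
\cI_{n,1}\sim\frac{\sigma_0^4}{2\tau_n^4}\cdot\frac\pi8\cdot\Big(\frac3{5\pi}\Big)^3\mathcal L^5=\frac{27}{2000\,\pi^2}\,\frac{\sigma_0^4}{\tau_n^4}\,\mathcal L^5.
\]

(iii) The choice $\mathsf g=0$ gives the upper bound. Fix $\epsilon>0$. By Markov's inequality, every admissible $\mathsf g$ satisfies $\mathsf g\le\epsilon S_{\theta_0}$ outside a set of measure $O(\tau_n^2n^{2H}/\epsilon)=o(1)$. The functions $f_a/F$ lie in a fixed two-dimensional subspace of $L^2(0,\pi)$. So this set carries a fraction $o(1)$ of $\int_0^\pi(f_a/F)^2$, uniformly in $a$. Letting $n\to\infty$ and then $\epsilon\to0$ gives the lower bound. \qed

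\subsection{Proof of Corollary \ref{cor:singular}}

After dividing all processes by a constant, we may assume that the variance of $Y$ is at most $1$. Let $\theta_0$ and $\theta'$ be the two parameters, and choose $\Theta$ with both in its interior. Take $p=1$, $\tau_n=1$ and $\varepsilon_i=Y_{i/n}$. Assumption \ref{ass} holds because $H_0\le1/4$.

By Proposition \ref{prop:info}(ii) and Lemma \ref{lem:small}, $d(\theta_0,\theta')\to\infty$. The Hellinger affinity of the laws of the two processes is at most that of the laws of $Z$, for every $n$. By \eqref{eq:affinity}, it is zero. \qed

\begin{thebibliography}{vdVW96}

\bibitem[And79]{And79}
T.~Ando.
Concavity of certain maps on positive definite matrices and applications to Hadamard products.
\emph{Linear Algebra Appl.}, 26:203--241, 1979.

\bibitem[BF18]{BF18}
A.~Brouste and M.~Fukasawa.
Local asymptotic normality property for fractional Gaussian noise under high-frequency observations.
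\emph{Ann. Statist.}, 46:2045--2061, 2018.

\bibitem[CS26]{CS26}
C.~Cai and Y.~Shang.
Local asymptotic normality for mixed fractional Brownian motion under high-frequency observation.
arXiv:2601.02622, 2026.

\bibitem[Che01]{Che01}
P.~Cheridito.
Mixed fractional Brownian motion.
\emph{Bernoulli}, 7:913--934, 2001.

\bibitem[CK22]{CK22}
P.~Chigansky and M.~Kleptsyna.
Estimation of the Hurst parameter from continuous noisy data.
arXiv:2205.11092, 2022.

\bibitem[DC01]{DC01}
S.~N. Diggavi and T.~M. Cover.
The worst additive noise under a covariance constraint.
\emph{IEEE Trans. Inform. Theory}, 47:3072--3081, 2001.

\bibitem[GH07]{GH07}
A.~Gloter and M.~Hoffmann.
Estimation of the Hurst parameter from discrete noisy data.
\emph{Ann. Statist.}, 35:1947--1974, 2007.

\bibitem[Hub64]{Hub64}
P.~J. Huber.
Robust estimation of a location parameter.
\emph{Ann. Math. Statist.}, 35:73--101, 1964.

\bibitem[KS16]{KS16}
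A.~K.~H. Kim and R.~J. Samworth.
Global rates of convergence in log-concave density estimation.
\emph{Ann. Statist.}, 44:2756--2779, 2016.

\bibitem[Rao71]{Rao71}
C.~R. Rao.
Estimation of variance and covariance components: MINQUE theory.
\emph{J. Multivariate Anal.}, 1:257--275, 1971.

\bibitem[SSH14]{SSH14}
T.~Sabel and J.~Schmidt-Hieber.
Asymptotically efficient estimation of a scale parameter in Gaussian time series and closed-form expressions for the Fisher information.
\emph{Bernoulli}, 20:747--774, 2014.

\bibitem[Szy22]{Szy22}
G.~Szymanski.
Optimal estimation of the rough Hurst parameter in additive noise.
arXiv:2205.13035, 2022.

\bibitem[ST23]{ST23}
G.~Szymanski and T.~Takabatake.
Asymptotic efficiency for fractional Brownian motion with general noise.
arXiv:2311.18669, 2023.

\bibitem[vdVW96]{vdVW96}
A.~W. van der Vaart and J.~A. Wellner.
\emph{Weak Convergence and Empirical Processes}.
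Springer, 1996.

\bibitem[vZ07]{vZ07}
H.~van Zanten.
When is a linear combination of independent fBm's equivalent to a single fBm?
\emph{Stochastic Process. Appl.}, 117:57--70, 2007.

\end{thebibliography}

\end{document}
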